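# Exact asymptotics for testing Gaussian shifts under orthogonally invariant observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much information an $O(d)$-invariant observation of a Gaussian matrix $X+v\in\mathbb R^{d\times k}$ can retain when $v$ is as large as the noise. We let $d\to\infty$ with $k$ arbitrary. We assume $\|v\|_{\rm op}=O(\sqrt d)$ and a spectral condition that holds, for instance, if $v$ has rank at most $(1-\delta)d$ or has $d$ singular values of order $\sqrt d$. The existing contraction bound tends to $1$ as soon as $\|v\|_F^2\gg d$. We obtain an explicit formula for the Fisher information in every unit direction, with vanishing error. For two shifts at bounded Frobenius distance, the same formula gives the limiting power of the best test and every Rényi divergence of fixed order. This identifies the asymptotic privacy loss of unlimited synthetic data released by a linear generator. Away from one critical surface, we also construct an asymptotically optimal attack.

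## 1. Introduction

Let $X\in\mathbb R^{d\times k}$ have independent $\mathcal N(0,1)$ entries, and let $v,w\in\mathbb R^{d\times k}$ be known. A statistician must decide between
$$H_0: Y=X+v,\qquad H_1: Y=X+w,$$
but sees $Y$ only up to left multiplication by an orthogonal matrix. The most informative observation of this kind is the noncentral Wishart matrix $G=Y^\top Y$. It is also what a linear generator with perturbed weights $Y$ reveals when it emits unlimited synthetic samples (Pierquin et al., 2026a).

Pierquin et al. (2026b) prove that the Fisher information of $G$ in a direction $H$ satisfies
$$I(v)[H]\le\frac{2\|v\|_F^2}{2\|v\|_F^2+d-1}\|H\|_F^2.\tag{1}$$
This is nearly tight for $k=1$, and it is strong for small $v$. However, $\mathbb EG=v^\top v+dI_k$, so the weights compete with the noise in the generated covariance only when their singular values are of order $\sqrt d$. If a constant fraction of them have this size, the factor in (1) is $1-O(1/d)$. We therefore ask: *exactly how much information is left when the signal is comparable to the noise?*

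We answer this as $d\to\infty$ for every *regular* $v$ (Definition 1). This class includes all $v$ with $\|v\|_{\rm op}=O(\sqrt d)$ that either have rank at most $(1-\delta)d$ or have $d$ singular values of order $\sqrt d$.

- Theorem 3 gives $I(v)[H]$ up to $o(\|H\|_F^2)$, through integrals along a plane curve determined by the singular values of $v$.
- Theorem 4 gives an explicit approximation of the score. It excludes a neighborhood of the surface $\sum_{p\le d}\sigma_p(v)^{-2}=1$.
- Theorem 6 shows that, for bounded $\|v-w\|_F$, the test is asymptotically a Gaussian shift whose size is given by the same formula.
- Corollary 7 shows that, when $\|v\|_F^2=o(d^2)$, the exact contraction coefficient is that of (1) with the operator norm in place of $\|v\|_F$. At full rank, this expression is not even an upper bound.

**Earlier work.** Bound (1) also appears as Theorem 5.1 of Pierquin et al. (2026a). High-dimensional likelihood ratios for Wishart-type models are known for finitely many spikes, when the eigenvalues are observed (Dharmawansa et al., 2014; Johnstone and Onatski, 2020). Here the rank may be proportional to $d$, and eigenvectors are observed too.

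The likelihood of $G$ is an orthogonal Brézin–Gross–Witten integral. Its leading order and its phase transition were found by Gross and Witten (1980) and Brézin and Gross (1980), and Zuber (2008) treats the orthogonal group. Rigorous results for small parameters include Collins et al. (2009) and, for the unitary group, Novak (2022). The leading order has size $d^2$, whereas testing depends on fluctuations of size $1$. We do not use these asymptotics, but we borrow the method of Schwinger–Dyson equations from this literature. Our curve is analogous to that of Biane (1997), and one step uses deterministic equivalents of the type in Hachem et al. (2007), which we rederive.

## 2. Setting and notation

Write $P_v$ for the law of $G$ when $Y=X+v$. With $dO$ the Haar probability measure,
$$\frac{dP_v}{dP_0}=\int_{O(d)}e^{\langle Y,Ov\rangle_F-\|v\|_F^2/2}\,dO.\tag{2}$$
Let $s_v[H]$ be the derivative in $v$ of the logarithm of (2) in direction $H$, and let $I(v)[H]=\mathbb E_v\,s_v[H]^2$.

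**Proposition 1** (Pierquin et al., 2026b, Section 2). *Every $O(d)$-invariant observation is a randomization of $G$, and $s_v[H]=\mathbb E_v[\langle X,H\rangle_F\mid G]$.*

Put
$$t=v/\sqrt d,\qquad\Sigma=t^\top t,\qquad M=t^\top H+H^\top t.$$
Let $x_1\ge\dots\ge x_d\ge0$ be the eigenvalues of $\Omega=tt^\top$, and set $x_p=0$ for $p>d$. Let $\mu$ be the empirical measure of $x_1,\dots,x_d$, and define
$$g(u)=\int\frac{d\mu(x)}{x+u},\qquad h(u)=u^2(1-g(u)).$$
Note that $g(0)=\sum_{p\le d}\sigma_p(v)^{-2}$.

**Definition 1.** Fix $\delta\in(0,1)$. The matrix $v$ is *$\delta$-regular* if $x_1\le1/\delta$ and either $g(\delta)\ge1$ or $x_d\ge\delta$. It is *$\delta$-noncritical* if $x_1\le1/\delta$ and one of the following holds:

- **(S)** $g(\delta)\ge1$;
- **(W)** $x_d\ge\delta$ and $g(0)\le1-\delta$.

Condition (S) holds if $\operatorname{rank}v\le(1-\delta)d$, so it is automatic when $k\le(1-\delta)d$. By Jensen's inequality, it also holds if $\|v\|_F^2\le(1-\delta)d^2$.

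The effect of $H$ on the spectrum is recorded by the signed measure $\nu$ defined by $\int f\,d\nu=\frac1d\operatorname{tr}(f(\Sigma)M)$. It is carried by the nonzero $x_p$. With $\|\cdot\|_*$ the nuclear norm, its total variation satisfies
$$|\nu|\le\tfrac2d\|tH^\top\|_*\le2\|t\|_{\rm op}\|H\|_F/\sqrt d.\tag{3}$$

## 3. Releasing $G$ when $v$ is as large as the noise

The proof of (1) differentiates rotation invariance against linear test functions. We use resolvents instead. Let
$$B=Y/\sqrt d,\qquad N=Bt^\top,\qquad Q=N^\top N.$$
The matrix $Q$ is observed, while $N$ is not. Testing against $(u+N)^{-1}BH^\top(\lambda^2+Q)^{-1}$ gives an identity between conditional expectations in which the hardest term has coefficient $h(u)+\lambda^2$. We remove that term by choosing $u$ with $h(u)=-\lambda^2$. Taking imaginary parts removes a second term. Cauchy's formula along the curve of all such $u$ then recovers the score.

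For $u=\xi+iy$, write $\mathsf D=\mathsf D(x)=|x+u|^2$.

**Lemma 2** (The spectral curve). *For every $y\ne0$, exactly one $\xi>0$ satisfies*
$$2\xi+\int\frac{x^2}{|x+u|^2}\,d\mu(x)=1.$$
*At this point, $\lambda^2:=-h(u)$ is real and positive. As $y$ runs over $(0,\infty)$, it increases strictly from some $\lambda_0^2\ge0$ to $\infty$.*

Let $\Gamma$ be the closure of this curve. We parametrize it by $\zeta=\operatorname{sign}(y)\sqrt{\lambda^2-\lambda_0^2}\in\mathbb R$ and write $u'=du/d\zeta$. Along $\Gamma$, define
$$\beta=\int\frac{x\,d\nu}{\mathsf D},\quad\beta_1=\int\frac{x\,d\nu}{(x+u)\mathsf D},\quad\gamma=\int\frac{d\nu}{\mathsf D},\quad\gamma_1=\int\frac{d\nu}{(x+u)\mathsf D},$$
and set
$$J(x,x')=\frac2\pi\int_0^\infty\frac{\zeta\,y\,d\zeta}{|x+u|^2|x'+u|^2}.$$

**Theorem 3** (Exact Fisher information). *Write $M$ in an eigenbasis of $\Sigma$, and define*
$$\mathcal I(v)[H]=\frac12\sum_{p,q}J(x_p,x_q)M_{pq}^2+\frac d\pi\int_0^\infty y\operatorname{Re}(\beta_1^2u')\,d\zeta-\frac d{16\pi^2}\iint_{\mathbb R^2}\Big(\frac{\beta(\zeta)-\beta(\tilde\zeta)}{\zeta-\tilde\zeta}\Big)^2d\zeta\,d\tilde\zeta.\tag{4}$$
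*Terms with $x_p=x_q=0$ have $M_{pq}=0$ and are omitted. For fixed $\delta$, as $d\to\infty$,*
$$I(v)[H]=\mathcal I(v)[H]+o(1)\|H\|_F^2,$$
*uniformly in $k$, in $H$, and in $\delta$-regular $v$.*

The last two terms of (4) are $O(d|\nu|^2)=O(\|H\|_*^2/d)$. They disappear for shifts of rank $o(d)$, and the kernel $J$ is then the whole answer.

For $z>0$, let $\psi(z)$ be the unique positive solution of $h(\psi)=z$, and extend $\psi$ continuously to $0$. Put $\Xi=(\lambda_0^2+Q)^{1/2}$ and $T=\sqrt d\,U$, where
$$U=\operatorname{tr}\big(\psi(Q)^{-1}tB^\top BH^\top\big)+\frac1\pi\int_0^\infty y\operatorname{Im}\big[u\gamma_1\operatorname{tr}(\Xi+i\zeta)^{-1}\big]\,d\zeta.\tag{5}$$
This statistic depends only on $G$, $v$ and $H$.

**Theorem 4** (The score). *Let $v$ be $\delta$-noncritical and $\|w-v\|_F\le\Delta$. For every $H$,*
$$\big\|s_w[H]-(T-\mathbb E_wT)\big\|_{L^2(P_w)}\le C_{\delta,\Delta}\|H\|_F/\sqrt d.$$

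The curve $\Gamma$ stays away from the origin in case (S) and passes through it in case (W). We view this change at $\sum_p\sigma_p(v)^{-2}=1$ as the statistical counterpart of the Brézin–Gross transition. Theorem 4 is proved in Appendix A.3, and Theorem 3 in Appendices A.4 and A.6.

## 4. Application to privacy amplification by synthetic data release

Suppose that two adjacent datasets give weights $v,w$, and that output perturbation produces $V=X+v$ and $W=X+w$. A linear generator releases $ZV$ or $ZW$, where $Z\in\mathbb R^{n_{\rm syn}\times d}$ is a hidden standard Gaussian matrix. Rényi differential privacy (Mironov, 2017) measures the loss by the divergence $D_\alpha(ZV,ZW)$. Publishing the weights would cost $D_\alpha(V,W)=\frac\alpha2\|v-w\|_F^2$.

**Theorem 5** (Pierquin et al., 2026a, Propositions 4.1 and 4.2). *For $\alpha>1$, $D_\alpha(ZV,ZW)\le D_\alpha(P_v\|P_w)$, with equality in the limit $n_{\rm syn}\to\infty$.*

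Pierquin et al. (2026a) bound the right side through (1) as $\|v-w\|_F\to0$. They also give a weaker bound at fixed sensitivity, and they ask whether the local rates hold globally. In our regime, the local formula is asymptotically exact at every bounded sensitivity.

**Theorem 6** (Exact privacy loss). *Fix $\delta$ and $\Delta$. Let $v$ be $\delta$-regular, $\|w-v\|_F\le\Delta$, and $\mathcal I=\mathcal I(v)[w-v]$. The following hold uniformly as $d\to\infty$.*

1. *At each fixed level $\alpha_0\in(0,1)$, the best test of $P_v$ against $P_w$ has power $\Phi(\Phi^{-1}(\alpha_0)+\sqrt{\mathcal I\vee0})+o(1)$, where $\Phi$ is the normal distribution function.*
2. *For each fixed $\alpha>1$,*
$$\sup_{n_{\rm syn}}D_\alpha(ZV,ZW)=\frac\alpha2\,\mathcal I+o(1),$$
*and the same holds with $V,W$ exchanged.*
3. *If $v$ is $\delta$-noncritical and $T$ is built with $H=w-v$, then*
$$\log\frac{dP_w}{dP_v}=T-\mathbb E_vT-\frac{\mathcal I}2+o_{P_v}(1).$$

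The limiting trade-off curve is thus that of Gaussian differential privacy (Dong et al., 2022). When $\|v-w\|_F$ is also bounded below, the amplification factor of unlimited release is $\mathcal I/\|v-w\|_F^2+o(1)$. By part 3, thresholding $T$ is an asymptotically optimal membership attack in the noncritical case. The proof is in Appendices A.5 and A.6.

## 5. Low-rank and full-rank parameters

A statistic $\operatorname{tr}(AG)$, with $A$ symmetric, has variance $2d\sum_{p,q}(1+x_p+x_q)A_{pq}^2$. Its mean has derivative $\sqrt d\operatorname{tr}(AM)$ in direction $H$. The best squared signal-to-noise ratio of an attack linear in $G$ is therefore
$$I_{\rm lin}(v)[H]=\frac12\sum_{p,q}\frac{M_{pq}^2}{1+x_p+x_q}.$$

**Corollary 7.**

- ***Low rank.*** *If $\|v\|_{\rm op}^2=O(d)$ and $\|v\|_F^2=o(d^2)$, then $I(v)[H]=I_{\rm lin}(v)[H]+o(\|H\|_F^2)$, and*
$$\sup_{\|H\|_F=1}I(v)[H]=\frac{2\|v\|_{\rm op}^2}{2\|v\|_{\rm op}^2+d}+o(1).$$
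- ***Full rank.*** *If $v=\sqrt{xd}\,I_d$ and $H$ is symmetric with $\|H\|_F=1$, then, for large $x$,*
$$\mathcal I(v)[H]=1-\frac3{8x}+\frac{(\operatorname{tr}H)^2}{8xd}+O(x^{-2}).$$

In the second case, $I_{\rm lin}=2x/(2x+1)=1-\frac1{2x}+O(x^{-2})$. Hence (1) becomes false if $\|v\|_F$ is replaced by $\|v\|_{\rm op}$, and an audit restricted to linear attacks underestimates the leakage.

## 6. Conclusion

For Gaussian noise and regular weights, formula (4) determines the asymptotic Fisher information of the best invariant observation. At bounded sensitivity, it also determines the optimal power and the Rényi privacy loss.

The error in Theorems 3 and 6 is additive and has no stated rate. These results are therefore not finite-$d$ privacy certificates, and they give no relative precision when $\mathcal I\to0$. We do not cover $\|v\|_{\rm op}\gg\sqrt d$, or nearly full-rank weights that have a few very small singular values and violate (S). For finite $n_{\rm syn}$, we obtain only an upper bound.

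## Impact Statement

This work is theoretical. The attack it describes is meant for auditing privacy claims.

## A. Proofs

Constants $c,C>0$ depend only on $\delta$, $\Delta$ and the order of the moment considered. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for $L^p$ norms, and $\tau=\frac1d\operatorname{tr}$ for square matrices of any size. Divided differences are denoted $f[u_1,u_2]$ and $f[u_1,u_2,u_3]$.

By (2), only the restriction of $Y$ to the span of the rows of $v,w,H$ matters, so we assume $k\le3d$. In Appendices A.2–A.5, $v$ is $\delta$-noncritical and $d$ is large.

### A.1. Proof of Lemma 2

Fix $y\ne0$, and define
$$f(\xi)=2\xi-1+\int\frac{x^2d\mu}{\mathsf D},\qquad m=1-\int\frac{x\,d\mu}{\mathsf D},\qquad\omega=1-\int\frac{x^2d\mu}{(x+u)\mathsf D}.$$
From $h(u)=u^2-u+\int x\,d\mu-\int\frac{x^2d\mu}{x+u}$ we get $h[u,\bar u]=f(\xi)$ and $h[u,u,\bar u]=\omega$. Also $f'=2\operatorname{Re}\omega$.

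Since $f(0)<0$ and $f>0$ on $(1/2,\infty)$, there is a zero in $(0,1/2]$. At any such zero, expanding $1=\int\mathsf D/\mathsf D\,d\mu$ gives
$$2\xi m=|u|^2\int\frac{d\mu}{\mathsf D}.\tag{6}$$
Hence $m>0$ and $|\omega|\le2$. Since $x(x+\xi)\le\mathsf D$, we have $\operatorname{Re}\omega\ge m$. So $f'>0$ at every zero, which proves uniqueness.

On $\Gamma$, $h$ is real. The imaginary part of $h(u)/u=u-1+\int\frac{x\,d\mu}{x+u}$ then gives $\lambda^2=|u|^2m$. Implicit differentiation gives
$$h'(u)=2iy\omega,\qquad\frac{du}{dy}=\frac{i\bar\omega}{\operatorname{Re}\omega},\qquad\frac{d\lambda^2}{dy}=\frac{2y|\omega|^2}{\operatorname{Re}\omega},\qquad u'=\frac{i\zeta}{y\omega}.\tag{7}$$
As $m\to1$ when $y\to\infty$, the lemma follows. □

For $y>0$ we have $\operatorname{Im}\omega\ge0$, so $\xi$ and $m$ are nondecreasing in $y$. We also record
$$\omega-m=u\int\frac{x\,d\mu}{(x+u)\mathsf D},\qquad\beta_1=\gamma-u\gamma_1,\qquad\beta'=-2\operatorname{Re}(\beta_1u').\tag{8}$$
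Let $\mathcal D$ be the open region to the right of $\Gamma$.

**Lemma 8.** *Let $v$ be $\delta$-noncritical. On $\Gamma$ we have $m\ge c$, $\zeta\asymp y$ and $|u'|\asymp1$. In case (S), $\xi\ge\delta/2$ and $\lambda_0\ge c$. In case (W), $0\in\Gamma$. The map $u(\zeta)$ extends conformally from the lower half-plane onto $\mathcal D$, is analytic across $\mathbb R$, and satisfies $u'\to i$ at infinity.*

*Proof.* Identity (6) can be rewritten as $2=\int(2x+|u|^2/\xi)\,\mathsf D^{-1}d\mu$. Therefore
$$2\ge\int\frac{2x+|u|}{(x+|u|)^2}\,d\mu\ge2g(2|u|).$$
In case (S), this forces $|u|\ge\delta/2$. Then $\xi\ge\xi(0)\ge\delta/2$, and (6) gives $m\ge c$.

In case (W), $m\ge1-g(0)\ge\delta$. If $\xi(0)$ were positive, the rewritten identity at $y=0$ would give $2\le2g(0)$, which is false. The other bounds follow from (7).

The function $h$ maps the boundary of $\mathcal D\cap\{y>0\}$ monotonically onto $\mathbb R$, has positive imaginary part inside, and satisfies $h\sim u^2$. By the argument principle and reflection, it maps $\mathcal D$ conformally onto $\mathbb C\setminus(-\infty,-\lambda_0^2]$. Now invert $\zeta=-i\sqrt{h+\lambda_0^2}$. Analyticity at $\zeta=0$ holds because $h''(\xi(0))=2\omega\ne0$. □

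Let $\mathcal H^2$ be the Hardy space of the lower half-plane. For $f_1,f_2\in\mathcal H^2$,
$$\int_{\mathbb R}f_1f_2\,d\zeta=0,\qquad\text{and hence}\qquad\int_{\mathbb R}|f_1|^2d\zeta=2\int_{\mathbb R}(\operatorname{Im}f_1)^2d\zeta.\tag{9}$$

### A.2. Resolvent estimates

Let $R=R(u)=(u+N)^{-1}$.

**Lemma 9.** *With probability at least $1-e^{-cd}$, we have $\|B\|\le C$ and $\|R(u)\|\le C/(1+|u|)$ for all $u\in\overline{\mathcal D}$.*

*Proof.* We use the spectral inclusion theorem of Bandeira et al. (2023, Section 2). Let $\mathbf X=A_0+\sum g_iA_i$ be an $n\times n$ Hermitian matrix, with $g_i$ independent standard Gaussians. Let $\mathbf X_{\rm free}=A_0\otimes1+\sum A_i\otimes s_i$, with $s_i$ free semicirculars. Put $\sigma^2=\|\sum A_i^2\|$ and $\varsigma^2=\|\operatorname{Cov}\mathbf X\|$. With probability at least $1-e^{-r^2}$, the spectrum of $\mathbf X$ lies within
$$C\big(\sqrt{\sigma\varsigma}\,(\log n)^{3/4}+\varsigma r\big)$$
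of the spectrum of $\mathbf X_{\rm free}$.

The bound on $\|B\|$ is standard, and it handles large $|u|$. By a net of constant mesh, it remains to treat one bounded $u$. Write
$$u+N=(I+X\mathsf T/\sqrt d)(u+\Omega),\qquad\mathsf T=t^\top(u+\Omega)^{-1}.$$
By Lemma 8, $(u+\Omega)^{-1}$ and $\mathsf T$ are bounded. Moreover $\theta:=\tau(\mathsf T^*\mathsf T)=\int x\,\mathsf D^{-1}d\mu\le1-c$, because this integral decreases in $\xi$. The Hermitian dilation of $I+X\mathsf T/\sqrt d$ has $\sigma\le C$ and $\varsigma\le C/\sqrt d$. Taking $r=c\sqrt d$, it suffices to bound the inverse of the free model.

Realize the semicirculars as $\ell_{ij}+\ell_{ij}^*$, where the $\ell_{ij}$ are creation operators on the full Fock space. With $E_{ij}$ the matrix units, put
$$L=d^{-1/2}\sum E_{ij}\otimes\ell_{ij},\qquad L_1=d^{-1/2}\sum E_{ij}\otimes\ell_{ij}^*.$$
For scalar matrices $A$ of the appropriate sizes, $L^*AL=\tau(A)I$, $L_1AL_1^*=\tau(A)I$ and $L_1AL=A^\top/d$. The free model is thus
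$$I+L\mathsf T+L_1\mathsf T=(I+L_1\mathsf T)(I+L\mathsf T)-\mathsf T^\top\mathsf T/d.$$
We also have $\|(L\mathsf T)^n\|^2=\theta^{n-1}\|\mathsf T\|^2$ and $\|(L_1\mathsf T)^n\|^2=\theta^n$. Both factors therefore have bounded inverses, by Neumann series. □

**Cutoff.** Choose a Lipschitz function $\chi(B)\in[0,1]$ that equals $1$ on the event of Lemma 9 and vanishes unless the same bounds hold with doubled constants. One can take a function of $\|B\|$ and of $\inf_u\sigma_{\min}(u+N)/(1+|u|)$. On its support, the resolvent bound extends to a $c$-neighborhood of $\overline{\mathcal D}$. There we also have $\lambda_0^2+Q\succeq cI$: in case (S) because $\lambda_0\ge c$, and in case (W) because $R(0)=N^{-1}$.

Functions of $B$ in Appendices A.2–A.5 are implicitly multiplied by $\chi$. Terms containing $\nabla\chi$ or $1-\chi$ live on an exponentially unlikely event. They keep the same decay in $y$ and lose at most a power of $d$, so we absorb them into the stated errors. The cutoff can be removed from (5), because $\psi(z)\ge\sqrt z$ gives $|U|\le Cd(1+\|B\|)\|H\|_F$.

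We repeatedly use the Gaussian Poincaré inequality in $L^p$ (Pisier, 1986):
$$\|f(B)-\mathbb Ef(B)\|_p\le Cd^{-1/2}\big\|\,\|\nabla f\|_F\big\|_p.\tag{10}$$
Gaussian integration by parts gives
$$(u+\Omega)\mathbb ER=I+\tfrac1d\mathbb E[R^\top\Omega R],\qquad\mathbb E[RB]=\mathbb E[R]\,t-\tfrac1d\mathbb E[RR^\top]t.$$
Set $\vartheta(u)=\tau(R)-g(u)$, $r(u)=\operatorname{tr}(RBH^\top)$ and $p(u)=\int\frac{d\nu}{x+u}$. The last two displays imply
$$\|\vartheta\|_p\le\frac C{d(1+|u|)^2},\qquad\Big|\mathbb Er(u)-\frac d2p(u)\Big|\le\frac{C\|H\|_F}{\sqrt d\,(1+|u|)^2}.\tag{11}$$

### A.3. Proof of Theorem 4

**Step 1: the rotation identity.** Let $B$ have mean $t'=w/\sqrt d$, and keep $t$ in the definition of $N$. The density of $B$ is $e^{d\langle B,t'\rangle_F}$ times an invariant function. Let $\partial_{ij}$ denote differentiation along the rotation generated by $E_{ij}-E_{ji}$. Rotations preserve Lebesgue measure and fix $G$. Hence, for every compactly supported Lipschitz $d\times d$ matrix function $K(B)$,
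$$\mathbb E_w\Big[\operatorname{tr}\big((t'B^\top-Bt'^\top)K\big)+\frac1d\sum_{i,j}(\partial_{ij}K)_{ji}\,\Big|\,G\Big]=0.$$

Take $\mathcal G=(\lambda^2+Q)^{-1}$ and $K=RBH^\top\mathcal G$. Then $\partial_{ij}K=uR(E_{ij}-E_{ji})K$, so
$$\sum_{i,j}(\partial_{ij}K)_{ji}=u\operatorname{tr}(R^\top K)-u\operatorname{tr}R\operatorname{tr}K.$$
Define
$$A=\operatorname{tr}(\mathcal GN^\top BH^\top),\qquad A_0=\operatorname{tr}(\mathcal GBH^\top),\qquad\varphi(u)=\operatorname{tr}K.$$
Both $A$ and $A_0$ are real, and $A$ is a function of $G$. Multiply the identity by $u$, and use $NR=I-uR$ and $uN^\top R=N^\top-QR$. With $N_1=B(t'-t)^\top$, we find that
$$A-uA_0-r+(h(u)+\lambda^2)\varphi-u^2\vartheta\varphi+\frac{u^2}d\operatorname{tr}(R^\top K)+u\operatorname{tr}\big((N_1^\top-N_1)K\big)\tag{12}$$
has conditional mean zero given $G$.

**Step 2: the leading order of $\varphi$.** Take $w=v$. Fix a point of $\Gamma$ with $y>0$, together with its $\lambda$. For $u$ within distance $c$ of this point or of its conjugate, (11) and (12) give
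$$\mathbb EA-u\,\mathbb EA_0-\frac d2p(u)+(h(u)+\lambda^2)\mathbb E\varphi(u)=O\Big(\frac{\|H\|_F}{\sqrt d\,(1+y)^2}\Big).\tag{13}$$
The left side is holomorphic in $u$. By Cauchy's estimates, its divided difference $[u,u,\bar u]$ at the chosen point obeys the same bound, also when $y$ is small. Since $h+\lambda^2$ vanishes at $u$ and $\bar u$, this divided difference equals $\omega\,\mathbb E\varphi(u)-\frac d2\gamma_1$. Together with (10), this yields
$$\Big\|\varphi-\frac{d\gamma_1}{2\omega}\Big\|_p\le\frac{C\|H\|_F}{\sqrt d\,(1+y)^2}\qquad\text{on }\Gamma.\tag{14}$$
The likelihood ratio of $X+w$ to $X+v$ has bounded moments of every order. By Hölder's inequality, (14) and the first bound of (11) also hold under $w$.

**Step 3: fluctuations.** Write $U_1\approx_\varepsilon U_2$ if $\mathbb E_w[U_1-U_2\mid G]$ has standard deviation at most $C\varepsilon$. Take $u\in\Gamma$, divide (12) by $u$, and let
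$$\varepsilon=\frac{\|H\|}{d(1+y)^3}.$$
The last two terms have standard deviation $O(\varepsilon)$. This follows from (10), since $\|H\|_F\le\sqrt d\,\|H\|$ and $\|t'-t\|_F\le\Delta/\sqrt d$. By (11) and (14), replacing $\varphi$ by $d\gamma_1/(2\omega)$ also costs $O(\varepsilon)$. Taking imaginary parts eliminates $A_0$:
$$\operatorname{Im}\Big[\frac{A-r(u)}u-\frac{d\,u\gamma_1\vartheta}{2\omega}\Big]\approx_\varepsilon0.\tag{15}$$

The function $rh'/u$ is holomorphic on $\overline{\mathcal D}$, and it equals $2\operatorname{tr}(BH^\top)/u+O(u^{-2})$ at infinity. For $z>0$, the function $h'/(u(h-z))$ has a single pole there, at $\psi(z)$. On $\Gamma$ we have $d\lambda^2=-h'(u)\,du$. Closing $\Gamma$ by a large arc on the right therefore gives
$$\int_{y>0}\operatorname{Im}\frac{r(u)}u\,d\lambda^2=-\pi\operatorname{tr}(BH^\top),\qquad\frac1\pi\int_{y>0}\frac{y\,d\lambda^2}{|u|^2(\lambda^2+z)}=\frac1{\psi(z)}.\tag{16}$$

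Define $F(\zeta)=-i\vartheta(u(\zeta))u'(\zeta)\in\mathcal H^2$. By (7), $F=\zeta\vartheta/(y\omega)$ on $\mathbb R$. Integrating (15) against $d\lambda^2/\pi=2\zeta\,d\zeta/\pi$ gives
$$\operatorname{tr}(BH^\top)\approx_{\|H\|/d}\frac1\pi\int_{y>0}\frac{yA}{|u|^2}\,d\lambda^2+\frac d\pi\int_0^\infty y\operatorname{Im}(u\gamma_1F)\,d\zeta.\tag{17}$$
By (16), the first term on the right is the first term of (5).

**Step 4: replacing $F$ by an observed function.** Let $S=\tau(\mathcal G)$, and apply (15) with $H=t$. For this choice, $A=d(1-\lambda^2S)$ and $r=d(1-ug-u\vartheta)$. Also $d\nu=2x\,d\mu$, so $u\gamma_1=2(\omega-m)$ by (8). Since $\lambda^2=|u|^2m$ and constants can be dropped, division by $dm$ gives
$$yS+\operatorname{Im}(\vartheta/\omega)\approx_{d^{-2}(1+y)^{-3}}0.$$

The function $F_0(\zeta)=\tau((\Xi+i\zeta)^{-1})$ belongs to $\mathcal H^2$, and $\operatorname{Im}F_0=-\zeta S$. Multiplying the last display by $\zeta/y\asymp1$ shows that $\operatorname{Im}(F-F_0)\approx0$ with the same error. Negative $\zeta$ follow by conjugation. Apply (9) to the centered conditional expectation of $F-F_0$:
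$$\int_{\mathbb R}\operatorname{Var}\big(\mathbb E_w[F-F_0\mid G]\big)\,d\zeta\le Cd^{-4}.$$

By (3), the $L^2(d\zeta)$ norm of $yu\gamma_1$ is at most $C\|H\|_F/\sqrt d$. So replacing $F$ by $F_0$ in (17) costs $O(\|H\|_Fd^{-3/2})$, and we obtain $\operatorname{tr}(BH^\top)\approx_{\|H\|_F/d}U$. Multiply by $\sqrt d$ and use Proposition 1. □

### A.4. Proof of Theorem 3 in the noncritical case

Let $\|H\|_F=1$. A dot denotes the derivative of an expectation with respect to the mean $t'$ of $B$, in direction $H$, at $t'=t$. The function being averaged is held fixed. Thus $\dot f=\sqrt d\,\mathbb E[f(B)\langle X,H\rangle_F]$. Theorem 4 and (10) give
$$I(v)[H]=\dot U+O(d^{-1/2}),\qquad|\dot A|\le\frac C{(1+y)^2},\qquad|\dot S|\le\frac C{\sqrt d\,(1+y)^4}.\tag{18}$$

**Lemma 10.** *For $y$ in a fixed compact subset of $(0,\infty)$, and with $\mathbf D=(\Sigma+u)(\Sigma+\bar u)$,*
$$\dot A=\frac{|u|^2}2\operatorname{tr}(\mathbf D^{-1}M)^2+d|u|^2\operatorname{Re}\frac{u\gamma_1\beta_1}{h'(u)}+O(d^{-1/2}),\qquad\dot S=\frac{\beta'}{2\zeta}+O(d^{-1}).$$

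*Proof.* Constants may depend on the compact set, and no cutoff is needed. Let $\mathcal S=(\lambda^2+B\Sigma B^\top)^{-1}$. Under the mean $t'$, set
$$a=\mathbb E\tau(\mathcal S),\qquad\Pi=\mathbb E[B^\top\mathcal SB],\qquad\kappa=\lambda^2+\tau(\Sigma-\Sigma\Pi\Sigma)\ge\lambda^2.$$
Then $\mathbb ES=a$, $\mathbb EA=\frac12\operatorname{tr}(\Pi M)$ and $\lambda^2a=1-\tau(\Sigma\Pi)$. Gaussian integration by parts gives
$$\begin{aligned}
\mathbb E[\mathcal SB](I+a\Sigma)&=\mathbb E[\mathcal S]t'+\mathcal E_1,\\
(I+a\Sigma)\Pi&=aI+t'^\top\mathbb E[\mathcal SB]+\mathcal E_2,\\
\kappa\,\mathbb E\mathcal S+\mathbb E[\mathcal SB]\Sigma t'^\top&=I+\mathcal E_3.
\end{aligned}$$

Each $\mathcal E_i$ contains two kinds of terms. One is $1/d$ times the expectation of a product of $\mathcal S,B,B^\top,\Sigma$. The other is the covariance of such a product with the normalized trace of another. By (10), a normalized trace fluctuates by $O(1/d)$ in $L^4$. The pairing of a product with a matrix of unit Frobenius norm fluctuates by $O(d^{-1/2})$. Hence $\|\mathcal E_i\|_F=O(d^{-1/2})$, $\|\dot{\mathcal E}_i\|_F=O(d^{-1})$, and $\dot a,\dot\kappa=O(d^{-1/2})$.

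Eliminating $\mathbb E\mathcal S$ and $\mathbb E[\mathcal SB]$ gives
$$\Pi=\Theta(I+\Sigma\Theta)^{-1}+\mathcal E,\qquad\Theta=aI+t'^\top t'/\kappa,\tag{19}$$
where $\|\mathcal E\|_F+\|\dot{\mathcal E}\|_F=O(d^{-1/2})$.

To identify $a$ and $\kappa$ at $t'=t$, take $u\in\Gamma$ in (13), divide by $u$, and take imaginary parts. For any $H$, this gives
$$\mathbb EA=\frac d2\int\frac{x+2\xi}{\mathsf D}\,d\nu+O(\|H\|_F/\sqrt d).$$
The choices $H=t$ and $H=t\Sigma$, combined with (6), yield $a=2\xi/|u|^2+O(1/d)$ and $\kappa=|u|^2+O(1/d)$.

Since $y\ne0$, there is a unique $z\in\mathbb C$ such that $\dot a=-2\operatorname{Re}(z/u^2)$ and $\dot\kappa=2\operatorname{Re}(\bar uz)$. Differentiating (19) gives, up to $O(d^{-1/2})$ in Frobenius norm,
$$\dot\Pi=\mathbf D^{-1}\big(|u|^2M-2\operatorname{Re}[z\bar u(\Sigma+\bar u)]\big)\mathbf D^{-1}.\tag{20}$$

The exact relations between $a$, $\kappa$ and $\Pi$ imply $\bar u\lambda^2\dot a+\dot\kappa=-\tau(\Sigma(\Sigma+\bar u)\dot\Pi)$. Substitute (20). The terms in $\bar z$ cancel because $\lambda^2=|u|^2m$, and what remains is
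$$|u|^2\beta_1+O(1/d)=z\bar u\Big[\int\frac{x\,d\mu}{(x+u)^2}+\frac{\lambda^2}{u^2}-1\Big]=-z\bar u\,\frac{h'(u)}u.$$
Thus $z=-u^2\beta_1/h'(u)+O(1/d)$. Inserting this in (20) gives the formula for $\dot A$. It also gives $\dot S=2\operatorname{Re}(\beta_1/h')+O(1/d)$, which is the stated formula by (7) and (8). □

By (18), the ranges of small and large $y$ contribute arbitrarily little to the integrals below. The same holds for the limiting integrands, by Lemma 8. We may therefore integrate Lemma 10.

The first term of $U$ contributes, up to $o(1)$,
$$\frac12\sum_{p,q}J(x_p,x_q)M_{pq}^2-\frac d\pi\int_0^\infty y\operatorname{Re}(u\gamma_1\beta_1u')\,d\zeta.\tag{21}$$

For the second term, let $\Psi\in\mathcal H^2$ have real part $\beta'$ on $\mathbb R$. We have $\dot F_0\in\mathcal H^2$ and $\operatorname{Im}\dot F_0=-\zeta\dot S$. By Lemma 10 and (9), $\dot F_0=-i\Psi/2+o(d^{-1/2})$ in $L^2(\mathbb R)$. The contribution is thus
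$$-\frac d{2\pi}\int_0^\infty\operatorname{Re}(yu\gamma_1\Psi)\,d\zeta+o(1).$$
Partial fractions give
$$yu\gamma_1=\frac{up'(u)+p(u)}{2i}+y\gamma+\frac{i\beta}2.$$
The function $up'+p$ lies in $\mathcal H^2$, so its contribution vanishes by (9) and the symmetry $\zeta\mapsto-\zeta$. We are left with
$$-\frac d{2\pi}\int_0^\infty y\gamma\beta'\,d\zeta+\frac d{8\pi}\int_{\mathbb R}\beta\operatorname{Im}\Psi\,d\zeta.\tag{22}$$

By (8), the first term of (22) and the second term of (21) add up to the second term of (4). Finally, $\operatorname{Im}\Psi=-(-\partial_\zeta^2)^{1/2}\beta$, so Plancherel's theorem gives
$$\int_{\mathbb R}\beta\operatorname{Im}\Psi\,d\zeta=-\frac1{2\pi}\iint\Big(\frac{\beta(\zeta)-\beta(\tilde\zeta)}{\zeta-\tilde\zeta}\Big)^2d\zeta\,d\tilde\zeta.$$
This produces the last term of (4). □

### A.5. Proof of Theorem 6 in the noncritical case

Let $H=w-v$ and $I=I(v)[H]$. For $\epsilon$ in a fixed bounded interval, put $L_\epsilon=dP_{v+\epsilon H}/dP_v$, and write $\mathbb E_\epsilon$ for expectation under $v+\epsilon H$. By Jensen's inequality, $L_\epsilon$ and $e^{s_v[H]}$ have bounded positive and negative moments under $P_v$.

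We have $\partial_\epsilon\mathbb E_\epsilon T=\mathbb E_\epsilon\langle\nabla U,H\rangle_F$. On the support of $\chi$, the Hessian of $U$ with respect to $B$ is bounded. This follows by differentiating twice the integral for the first term of $U$ in (17) and the integral in (5), using $\Xi\succeq cI$. By (10), $\langle\nabla U,H\rangle_F$ has standard deviation $O(d^{-1/2})$. By Cauchy–Schwarz, its mean changes by $O(d^{-1/2})$ as $\epsilon$ varies. Together with (18), this gives
$$\mathbb E_\epsilon T-\mathbb E_0T=\epsilon I+O(d^{-1/2}).$$

Now integrate $\partial_\epsilon\log L_\epsilon=s_{v+\epsilon H}[H]$. Apply Theorem 4, and transfer its error to $L^1(P_v)$ by Cauchy–Schwarz. This gives
$$\log L_\epsilon=\epsilon(T-\mathbb E_0T)-\epsilon^2I/2+O_{L^1}(d^{-1/2}).$$
With Theorem 3, part 3 follows.

By Theorem 4, we may replace $T-\mathbb E_0T$ by $s_v[H]$. Uniform integrability and $\mathbb E_0L_\epsilon=1$ then give $\mathbb E_0e^{\epsilon s_v[H]}=e^{\epsilon^2I/2}+o(1)$ for every real $\epsilon$. Along any subsequence on which $I\to I_\infty$, the variable $\log L_1$ therefore converges in law to $\mathcal N(-I_\infty/2,I_\infty)$.

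The optimal power equals $\inf_{b\ge0}\{b\alpha_0+\mathbb E_0(L_1-b)_+\}$, which gives part 1. The moments $\mathbb E_0L_1^\alpha$ and $\mathbb E_0L_1^{1-\alpha}$ converge by uniform integrability. With Theorem 5, this gives part 2. □

### A.6. Proof of Theorems 3 and 6 in the critical case

Passing to subsequences, it remains to treat $x_p\in[\delta,1/\delta]$ for all $p\le d$, with $g(0)\to1$. Indeed, if $g(0)$ has any other limit, then $v$ is eventually $\delta'$-noncritical for some fixed $\delta'$.

For $0<\rho<1$ and an independent copy $X'$ of $X$, the law of the Gram matrix of $\rho Y+\sqrt{1-\rho^2}X'$ depends on $Y$ only through $G$. So the experiment with parameters scaled by $\rho$ is a randomization of the original one. The Fisher information, the power and the Rényi divergences therefore lie between their values for the scalings $1-\epsilon$ and $1+\epsilon$. Both scaled sequences are noncritical.

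It now suffices to show that $\mathcal I(\rho_dv)[H]-\mathcal I(v)[H]\to0$ whenever $\rho_d\to1$ and $\|H\|_F=1$. Pass to a subsequence on which $\mu$ and $\sqrt d\,\nu$ converge weakly. The scaled sequence has the same limits. By uniqueness in Lemma 2, $u(y)$ and $\omega(y)$ converge for each $y>0$.

For $y\ge1$, (6) gives $m\ge c$, so the earlier bounds apply. For $0<y\le1$, (6) and (8) give $m\ge c|u|$ and $m\le\operatorname{Re}\omega\le|\omega|\le Cm$. Since $m$ is nondecreasing, (7) yields
$$\Big|\frac{du}{dy}\Big|\le C,\qquad\frac{d\lambda^2}{dy}\le Cym,\qquad\zeta\le Cy\sqrt m,\qquad\int_{0<y\le1}|u'|^2d\zeta\le C\int_0^1\frac{dy}{\sqrt m}\le C.$$

By dominated convergence, $J$ converges uniformly on the pairs occurring in (4), and the second term of (4) converges. Moreover, $\sqrt d\,\beta$ converges in $L^2(d\zeta)$, and its derivative is bounded in $L^2$. The double integral in (4) is a squared Sobolev seminorm, bounded by $C\|\beta\|_{L^2}\|\beta'\|_{L^2}$. Applying this bound to differences shows that the third term converges too. All the limits are the same for the two sequences. □

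### A.7. Proof of Corollary 7

*Low rank.* Here $\int x\,d\mu\to0$, so (S) holds. Uniformly on $\Gamma$, we have $\xi\to1/2$ and $\omega\to1$. Hence, uniformly for bounded $x,x'\ge0$,
$$J(x,x')\to\frac2\pi\int_0^\infty\frac{y^2\,dy}{((x+\frac12)^2+y^2)((x'+\frac12)^2+y^2)}=\frac1{1+x+x'}.$$
Also $|\nu|\le2\|t\|_F\|H\|_F/d=o(\|H\|_F/\sqrt d)$, so the last two terms of (4) are $o(\|H\|_F^2)$.

In singular bases of $t$, $M_{pq}=\sqrt{x_p}H_{pq}+\sqrt{x_q}H_{qp}$. By Cauchy–Schwarz, $I_{\rm lin}\le\frac{2x_1}{1+2x_1}\|H\|_F^2$, with equality at $H=E_{11}$.

*Full rank.* Here $\mu=\delta_x$, $M=2\sqrt xH$, and $\nu=b\,\delta_x$ with $b=2\sqrt x\operatorname{tr}H/d$. Put $y=xs$. Uniformly in $s$,
$$\frac{\mathsf D}{x^2(1+s^2)}=1+\frac{s^2}{x(1+s^2)^2}+O(x^{-2}),\qquad\frac{|\omega|^2}{\operatorname{Re}\omega}=1-\frac1{x(1+s^2)^2}+O(x^{-2}).$$
By (7),
$$J(x,x)=\frac2{\pi x}\int_0^\infty\frac{s^2}{(1+s^2)^2}\Big(1-\frac{1+2s^2}{x(1+s^2)^2}+O(x^{-2})\Big)ds=\frac1{2x}-\frac3{16x^2}+O(x^{-3}).$$
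In the other two terms of (4), setting $u=i\zeta$ causes a relative error $O(1/x)$. They then equal $db^2/(16x^2)$ and $-db^2/(32x^2)$. Adding these to $2xJ(x,x)$ proves the claim. □
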